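\documentclass[11pt]{article}
\usepackage[letterpaper,hmargin=1in,vmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\rest}[2]{#1{\restriction}_{#2}}
\DeclareMathOperator{\Dom}{dom}
\DeclareMathOperator{\Pf}{Pf}
\newcommand{\N}{\mathbb{N}}
\newcommand{\X}{\{0,1\}^*}
\newcommand{\B}{\mathcal{B}}

\title{\textbf{Reals of Prescribed Program-Size Complexity\\ and the Halting Problem}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent\textbf{Abstract.}
Tadaki showed that, at a computable temperature $T\in(0,1)$, the first $n$ bits of the partition function $Z(T)$ have program-size complexity $Tn+O(1)$, and that $Z(T)$ solves the halting problem of an optimal prefix-free machine in linear query size. We prove that the first property alone implies the second, for every real and every $T\in(0,1)$, computable or not. We also treat general bounds. For total recursive functions $l\le u$, we give a necessary and sufficient condition for the existence of a real whose prefixes have complexity between $l(n)-O(1)$ and $u(n)+O(1)$. If $\sum_n 2^{l(n)-u(n)}$ diverges, then every such real solves the halting problem: its first $n$ bits decide all programs of length up to a positive constant times the $n$th partial sum. If such reals exist and $l$ grows in steps of $0$ or $1$, then both the divergence condition and this rate are optimal.
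\end{quotation}

\begin{quotation}
\noindent\textit{Key words\/}: algorithmic information theory, program-size complexity, partial randomness, complexity oscillation, halting problem, query size, partition function, phase transition
\end{quotation}

\section{Introduction}

Algorithmic information theory measures the randomness of a real $\alpha$ by the program-size complexity $H(\rest{\alpha}{n})$ of its first $n$ bits. This paper asks how precisely that function of $n$ can be prescribed, and what computational power a real must have in order to follow the prescription. We measure this power by a notion of Tadaki~\cite{T11}.

\begin{definition}[Tadaki \cite{T11}]
For $A,B\subset\X$ and $f\colon\N\to\N$, the set $A$ is \textit{reducible to $B$ in query size $f$} if some oracle Turing machine decides $A$ with oracle $B$ and, on input $x$, never asks about a string longer than $f(\abs{x})$.
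\end{definition}

A real $\alpha$ serves as an oracle through the set $\Pf(\alpha)$ of its prefixes. Let $U$ be an optimal prefix-free machine, and let $Z(T)=\sum_{p\in\Dom U}2^{-\abs{p}/T}$ be its partition function. Our starting point is the following.

\begin{theorem}[Tadaki {\cite[Theorems 5.5 and 6.2]{T11}}]\label{tadaki}
For every computable $T\in(0,1)$:
\begin{enumerate}
\item $H(\rest{Z(T)}{n})=Tn+O(1)$.
\item $\Dom U$ is reducible to $\Pf(Z(T))$ in query size $\lceil n/T\rceil+O(1)$.\qed
\end{enumerate}
\end{theorem}

The proof of (ii) uses the definition of $Z(T)$ as a sum over halting programs. Property (i) only says how much information the prefixes contain, and it is shared by continuum many reals. We show that it nevertheless dictates part of that information. Every real with property (i) solves the halting problem in linear query size.

To describe our results in general we use the following classes.

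\begin{definition}[band]
For $l,u\colon\N\to\N$, the \textit{band} $\B(l,u)$ is the set of all reals $\alpha$ for which there is $c\in\N$ such that $l(n)-c\le H(\rest{\alpha}{n})\le u(n)+c$ for all $n\in\N$.
\end{definition}

There are three main results.

First, Theorem~\ref{existence} determines which bands are nonempty. For total recursive $l$ and $u$, the band $\B(l,u)$ is nonempty if and only if
\begin{equation}\label{criterion}
  \sum_{i\le n}2^{i-n-u(i)}+\sum_{i>n}2^{-u(i)}=O\bigl(2^{-l(n)}\bigr).
\end{equation}
In particular, a total recursive function equals $H(\rest{\alpha}{n})+O(1)$ for some $\alpha$ exactly when its slopes over all sufficiently long intervals lie in a fixed compact subset of $(0,1)$.

Secondly, we determine how much of the halting problem a band provides. Let $l,d\colon\N\to\N$ be total recursive, and put
\begin{equation}\label{D}
  D(n)=\sum_{i<n}2^{-d(i)}.
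\end{equation}
If $D$ is unbounded, then the first $n$ bits of any $\alpha\in\B(l,l+d)$ solve the halting problem for programs of length up to $\varepsilon D(n)$, where $\varepsilon>0$ depends on $\alpha$ (Theorem~\ref{upper}). If the band is nonempty and $l$ grows in steps of $0$ or $1$, this is optimal: for an order function $f$, query size $f(n)+O(1)$ suffices for all members of the band if and only if $D(f(n))/n\to\infty$ (Theorem~\ref{exact}).

For example, let $T\in(0,1)$ be computable, let $\xi\ge0$ be rational, and take $l(n)=\lfloor Tn\rfloor$ and $d(n)=\lfloor\xi\log_2(n+1)\rfloor$. We obtain the following table.
\begin{center}
\begin{tabular}{c|l}
width of the band & order functions $f$ which suffice for all members\\ \hline
$0\le\xi<1$ & exactly those with $f(n)/n^{1/(1-\xi)}\to\infty$\\
$\xi=1$ & exactly those with $(\log_2 f(n))/n\to\infty$\\
$\xi>1$ & none; some member does not compute $\Dom U$ at all
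\end{tabular}
\end{center}

Thirdly, for bounded width we remove the assumption that $T$ is computable. For every real $T\in(0,1)$, each $\alpha$ with $H(\rest{\alpha}{n})=Tn+O(1)$ solves the halting problem in linear query size, without an oracle for $T$ (Theorem~\ref{anyT}). The Turing degrees of these reals are exactly those which compute both $T$ and $\Dom U$ (Corollary~\ref{degrees}).

\subsection{Complexity Oscillations as Motivation}

Martin-L\"of \cite{ML71} showed that, if $d$ is total recursive and $\sum_n2^{-d(n)}=\infty$, then the plain complexity of the prefixes of any real falls below $n-d(n)$ infinitely often. For $H$, Miller and Yu \cite{MY08,MY11} proved that some random real satisfies $H(\rest{\alpha}{n})\le n+d(n)+O(1)$ if and only if $\sum_n2^{-d(n)}<\infty$, even when $d$ is not recursive. So at compression rate $1$ oscillation cannot be avoided. At smaller rates it can. Using a lemma which goes back to Reimann and Stephan \cite{RS05}, Calude, Hay, and Stephan \cite{CHS11} constructed an r.e.~real of complexity $Tn+O(1)$ for each computable $T\in(0,1)$. Tadaki \cite{T11} traced the phase transition of $Z(T)$ at $T=1$ to this contrast.

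The criterion \eqref{criterion} contains both the theorem of Calude, Hay, and Stephan and the recursive case of the theorem of Miller and Yu. Our other results show that the series $\sum_n2^{-d(n)}$ keeps its role below the critical temperature. At $T=1$ its divergence makes the band empty. At computable $T\in(0,1)$ its divergence leaves only reals which solve the halting problem.

Several earlier theorems derive computational power from complexity. Kjos-Hanssen, Merkle, and Stephan \cite{KMS11} showed that a real whose prefix complexity is bounded below by an order function computes a diagonally nonrecursive function. They also showed that an oracle which produces a string of maximal complexity $H$ at every length computes the halting problem. Beigel et al.~\cite{B06} proved the same for an oracle which enumerates a bounded list of candidates for the complexity of every string. The query size needed to compute r.e.~sets and r.e.~reals from Chaitin's $\Omega$ was determined by Barmpalias, Fang, and Lewis-Pye \cite{BFL16}. As for the class of all reals of complexity $Tn+O(1)$, it was known that they have no long runs of equal bits \cite{CHS11}, and Zhao \cite{Z26} deduced for $T=1/2$ that none is Kurtz random. To our knowledge, it was not known that they compute the halting problem.

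\subsection{Organization of the Paper}

Section~\ref{preliminaries} fixes notation and records a compression lemma. Section~\ref{sec-existence} proves the criterion \eqref{criterion}. Section~\ref{sec-upper} gives the reductions of the halting problem, and Section~\ref{sec-exact} proves their optimality. Section~\ref{sec-anyT} treats arbitrary temperatures. Section~\ref{conclusion} returns to the phase transition.

\section{Preliminaries}\label{preliminaries}

\subsection{Basic Notation}

We identify a real with an infinite binary sequence, its base-two expansion. For a real or a string $x$, we write $\rest{x}{n}$ for its first $n$ bits. For $S\subset\X$, we write $\rest{S}{n}$ for the set of members of length at most $n$. The relation $x\preceq y$ means that $x$ is a prefix of $y$, and $\#S$ is the cardinality of $S$. Logarithms are to base $2$. An \textit{order function} is a non-decreasing unbounded total recursive function from $\N$ to $\N$. A real is \textit{r.e.} if it is the limit of a non-decreasing computable sequence of rationals. The functions $l$, $u$, $d$ always map $\N$ to $\N$, and $D$ is always defined by \eqref{D}.

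\subsection{Algorithmic Information Theory}

See \cite{DH10} for the facts in this subsection. We put $H(x)=\min\{\abs{p}\mid U(p)=x\}$, so that $\sum_x2^{-H(x)}\le1$. A partial recursive function increases $H$ by at most a constant. A real $\alpha$ is \textit{random} if $H(\rest{\alpha}{n})\ge n-O(1)$. Almost every real is random and does not compute $\Dom U$.

\begin{theorem}[Coding Theorem]\label{coding}
If $w\colon\X\to[0,\infty)$ is lower semicomputable and $\sum_xw(x)<\infty$, then $H(x)\le-\log w(x)+O(1)$.\qed
\end{theorem}

Throughout, $W$ is an arbitrary optimal prefix-free machine. We fix computable increasing sequences of finite sets $U_t$ and $W_t$, with $U_0=W_0=\emptyset$, whose unions are $\Dom U$ and $\Dom W$. We put $H_t(x)=\min\{\abs{p}\mid p\in U_t\ \&\ U(p)=x\}$, with $\min\emptyset=\infty$. Then $H_t(x)$ decreases to $H(x)$.

\subsection{Labeled Trees}

A \textit{labeled tree} is a rooted tree on a recursive set of nodes, with a recursive parent map, in which every node $\nu$ carries a string $s(\nu)$ and a number $\ell(\nu)\in\N$, both computable from $\nu$. We write $\abs{\nu}$ for the distance of $\nu$ from the root, and $\nu\preceq\nu'$ if $\nu$ is $\nu'$ or an ancestor of $\nu'$. A \textit{subtree} is a set of nodes closed under parents. An infinite path $\pi_0,\pi_1,\dotsc$ from the root is \textit{incompressible} if $H(s(\pi_n))\ge\ell(\pi_n)-O(1)$.

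Until Section~\ref{sec-anyT} we need only the \textit{standard tree} of a total recursive function $l$. This is $\X$ with $s(x)=x$ and $\ell(x)=l(\abs{x})$.

\begin{lemma}\label{marking}
Let $M_0,M_1,\dotsc$ be uniformly r.e.~sets of nodes of a labeled tree, and suppose that $\sum_{\nu\in M_b}2^{-\ell(\nu)}=O(4^{-b})$. Then every incompressible path is disjoint from $M_b$ for all sufficiently large $b$.
\end{lemma}

\begin{proof}
Apply Theorem~\ref{coding} to $w(x)=\sum_b\sum_{\nu\in M_b,\,s(\nu)=x}2^{b-\ell(\nu)}$. We get $H(s(\nu))\le\ell(\nu)-b+O(1)$ for $\nu\in M_b$, with a constant independent of $b$ and $\nu$.
\end{proof}

\section{Nonempty Bands}\label{sec-existence}

Put $\kappa(n,i)=\min\{1,2^{i-n}\}$. The following is our first main result.

\begin{theorem}[existence criterion]\label{existence}
For total recursive $l$ and $u$, the conditions below are equivalent.
\begin{enumerate}
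\item $\B(l,u)$ is nonempty.
\item $\B(l,u)$ contains an r.e.~real.
\item There is $C\in\N$ such that $\sum_{i=0}^\infty\kappa(n,i)2^{-u(i)}\le C2^{-l(n)}$ for all $n\in\N$.
\end{enumerate}
\end{theorem}

The proof is in Subsection~\ref{proof-existence}. We first draw a consequence.

\begin{corollary}\label{profiles}
Let $g\colon\N\to\N$ be total recursive. There is a real $\alpha$ with $H(\rest{\alpha}{n})=g(n)+O(1)$ if and only if there are $\varepsilon>0$ and $c$ such that, for all $n,k\in\N$,
\[
  \varepsilon k-c\le g(n+k)-g(n)\le(1-\varepsilon)k+c.
\]
\end{corollary}

\begin{proof}
Put $S_n=\sum_{i\ge n}2^{-g(i)}$ and $S'_n=\sum_{i\le n}2^{i-g(i)}$. For $l=u=g$, condition (iii) says that, for some $C>1$, we have $S_n\le C2^{-g(n)}$ and $S'_n\le C2^{n-g(n)}$ for all $n$. The displayed inequalities imply this by summing geometric series.

Conversely, given $C$, define $\varepsilon$ by $2^{-\varepsilon}=1-1/C$. Then $S_{n+1}\le2^{-\varepsilon}S_n$ and $S'_n\le2^{-\varepsilon}S'_{n+1}$. Hence
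\[
  2^{-g(n+k)}\le S_{n+k}\le C2^{-\varepsilon k-g(n)}
  \quad\text{and}\quad
  2^{n-g(n)}\le S'_n\le C2^{-\varepsilon k+n+k-g(n+k)},
\]
which are the required inequalities.
\end{proof}

Thus no real has complexity $\sqrt n+O(1)$, $n/\log n+O(1)$, or $n-\sqrt n+O(1)$. The criterion also gives the least possible amount of oscillation. Let $l(n)=\lfloor n^\theta\rfloor$ and $d(n)=\lfloor\xi\log(n+1)\rfloor$, with rationals $0<\theta<1$ and $\xi\ge0$. The first sum in \eqref{criterion}, for $u=l+d$, is $O(2^{-l(n)})$, and the second has order $n^{1-\theta-\xi}2^{-l(n)}$. So $\B(l,l+d)$ is nonempty exactly when $\xi\ge1-\theta$.

\subsection{The Proof of Theorem~\ref{existence}}\label{proof-existence}

The implication (ii) $\Rightarrow$ (i) is trivial.

\begin{proof}[Proof of (i) $\Rightarrow$ (iii)]
Let $\alpha\in\B(l,u)$ with constant $c$, and put
\begin{equation}\label{treeA}
  A=\{x\in\X\mid H(\rest{x}{i})\le u(i)+c\text{ for all }i\le\abs{x}\}.
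\end{equation}
This is an r.e.~subtree containing $\Pf(\alpha)$, and $\sum_{x\in A}2^{-u(\abs{x})}\le2^c$.

Assume that (iii) fails. Given $b$, we can then find by search numbers $n\le m$ with
\[
  \sum_{i\le m}\kappa(n,i)2^{-u(i)}>4^b2^{-l(n)}.
\]
Let $M_b$ be the set of strings of length $n$ which have an extension of length $m$ in $A$. For each $i\le m$, the set $A$ contains at least $\kappa(n,i)\,\#M_b$ strings of length $i$. Indeed, if $i\ge n$ then each member of $M_b$ has its own extension of length $i$ in $A$, and if $i<n$ then at most $2^{n-i}$ members share a prefix of length $i$. Hence $\#M_b\cdot2^{-l(n)}\le2^c4^{-b}$. The sets $M_b$ are uniformly r.e., and each contains a prefix of $\alpha$. This contradicts Lemma~\ref{marking} for the standard tree of $l$.
\end{proof}

\begin{proof}[Proof of (iii) $\Rightarrow$ (ii)]
The term $i=0$ in (iii) shows that $l(n)\le n+c-1$ for some $c\in\N$ and all $n$. The r.e.~set $P=\{x\mid H(x)<l(\abs{x})-c\}$ therefore satisfies
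\[
  \sum_{x\in P}2^{-l(\abs{x})}\le2^{-c}
  \quad\text{and}\quad
  \sum_{x\in P}2^{-\abs{x}}\le\frac12.
\]
Enumerate $P$ by finite sets $P_t$, and let $\alpha_t$ be the lexicographically least sequence with no prefix in $P_t$. It exists by the second inequality. The sequences $\alpha_t$ are non-decreasing and converge bitwise to an r.e.~real $\alpha$ with no prefix in $P$. So $\alpha$ satisfies the lower bound.

For the upper bound, let $E_i=\{\rest{\alpha_t}{i}\mid t\in\N\}$. We claim that
\begin{equation}\label{visits}
  \#E_i\le1+\sum_{x\in P}\kappa(\abs{x},i).
\end{equation}
Let $y\in E_i$ differ from $\rest{\alpha}{i}$, and let $t$ be the last stage with $y=\rest{\alpha_t}{i}$. Every infinite extension of $y$ has a prefix in $P_{t+1}$, while $y$ has no prefix in $P_t$. There are two cases. If some prefix $x$ of $y$ lies in $P_{t+1}\setminus P_t$, then $x$ determines $t$ and hence $y$. So each $x\in P$ with $\abs{x}\le i$ accounts for at most one $y$. Otherwise the proper extensions $x\in P$ of $y$ cover all infinite extensions of $y$, and the sum of $2^{i-\abs{x}}$ over them is at least $1$. This proves \eqref{visits}.

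By \eqref{visits} and (iii), used also at $n=0$,
\[
  \sum_i\#E_i\cdot2^{-u(i)}\le\sum_i2^{-u(i)}+C\sum_{x\in P}2^{-l(\abs{x})}<\infty.
\]
The sets $E_i$ are uniformly r.e.~and $\rest{\alpha}{i}\in E_i$. Theorem~\ref{coding} gives $H(\rest{\alpha}{i})\le u(i)+O(1)$.
\end{proof}

\section{Narrow Bands Solve the Halting Problem}\label{sec-upper}

We begin with a qualitative statement, in which $l$ need not be recursive. Its proof compresses strings at the stage when a program halts. This device is familiar from the work of Stephan \cite{S06} and Levin \cite{L13} on random sets and completions of arithmetic.

\begin{theorem}\label{qualitative}
For total recursive $d$, the conditions below are equivalent.
\begin{enumerate}
\item For every $l\colon\N\to\N$ and every $\alpha\in\B(l,l+d)$, the set $\Dom W$ is computable from $\alpha$ and $l$ together.
\item $\sum_n2^{-d(n)}=\infty$.
\end{enumerate}
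\end{theorem}

\begin{proof}
If the series converges, then $H(x)\le\abs{x}+d(\abs{x})+O(1)$ by Theorem~\ref{coding}. So every random real lies in the band with $l(n)=n$, and (i) fails.

Suppose that it diverges, and let $\alpha\in\B(l,l+d)$ with constant $c$. For a string $p$, let $N(p)$ be the least $N$ with $D(N)\ge4^{\abs{p}}$. If $p\in W_{t+1}\setminus W_t$, we can find $i<N(p)$ with
\[
  \sum_{\abs{x}=i}2^{-H_t(x)}\le2^{-d(i)}4^{-\abs{p}},
\]
since otherwise $\sum_x2^{-H_t(x)}>1$. Give each $x$ of length $i$ the additional weight $2^{d(i)+\abs{p}-H_t(x)}$. The total weight over all $p$ is at most $\sum_{p\in\Dom W}2^{-\abs{p}}\le1$. By Theorem~\ref{coding},
\[
  H_t(\rest{\alpha}{i})\ge H(\rest{\alpha}{i})+d(i)+\abs{p}-O(1),
\]
which exceeds $l(i)+d(i)+c$ if $p$ is long enough.

To decide a long string $p$, use $\alpha$ and $l$ to find a stage $t'$ with $H_{t'}(\rest{\alpha}{i})\le l(i)+d(i)+c$ for all $i<N(p)$. By the above, $p\in\Dom W$ if and only if $p\in W_{t'}$.
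\end{proof}

In particular, a real solves the halting problem if and only if it can compute, for each $n\ge1$, an interval of length $\log n$ containing the complexity of its own first $n$ bits.

For $d=0$ this reduction reads $4^{\abs{p}}$ bits. The next theorem is exponentially better. The gain comes from a fact not used above, namely that the strings $\rest{\alpha}{n}$ extend one another.

\begin{theorem}\label{upper}
Let $l$ and $d$ be total recursive with $\sum_n2^{-d(n)}=\infty$. For every $\alpha\in\B(l,l+d)$ there is $a\in\N$ such that $\Dom W$ is reducible to $\Pf(\alpha)$ in query size
\[
  n\mapsto\min\{m\mid D(m)\ge a(n+1)\}.
\]
\end{theorem}

\subsection{The Proof of Theorem~\ref{upper}}

We prove a lemma on labeled trees, which is used again in Section~\ref{sec-anyT}. The idea is to compress a node as soon as the descriptions of its surviving descendants weigh enough to pay for it. The part of the tree which survives must then thin out exponentially. The last step is analogous to the John--Nirenberg inequality \cite{JN61}.

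\begin{lemma}\label{decay}
Let $d$ be total recursive with $\sum_n2^{-d(n)}=\infty$. Let $A$ be the union of a computable increasing sequence of finite subtrees $A_t$ of a labeled tree, and suppose that
\[
  \sum_{\nu\in A}2^{-\ell(\nu)-d(\abs{\nu})}<\infty.
\]
For every incompressible path $\pi$ in $A$ there is an integer $a\ge1$ such that, for all $k,n,t\in\N$,
\[
  D(n)\ge a(k+1)\ \ \&\ \ \pi_n\in A_t
  \quad\Longrightarrow\quad
  \rest{\Dom W}{k}\subset W_t.
\]
\end{lemma}

\begin{proof}
Let the integer $\Lambda\ge1$ bound the sum in the hypothesis. Let $n_j$ be the least $n$ with $D(n)\ge2j$. The increments of $D$ are at most $1$, so
\begin{equation}\label{gap}
  D(n_{j+1})-D(n_j)\ge1.
\end{equation}
Fix $b\in\N$, and put $C=4^b$ and $j(k)=C(k+2b+\Lambda)$. We enumerate a set $M_b$ of \textit{marked} nodes. At any moment of stage $t$, a node $\nu$ is \textit{live} if $\nu\in A_t$ and no $\nu'\preceq\nu$ has been marked. The live nodes form a finite subtree. Stage $t$ has two steps.

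\medskip
\noindent\textit{Step 1.} As long as some live node $\nu$ satisfies
\begin{equation}\label{heavy}
  \sum_{\nu'\succeq\nu,\ \nu'\text{ live}}2^{-\ell(\nu')-d(\abs{\nu'})}>C2^{-\ell(\nu)},
\end{equation}
mark the first such node. When this process stops, let $L_i$ be the set of live nodes $\nu$ with $\abs{\nu}=i$, and put $w_i=\sum_{\nu\in L_i}2^{-\ell(\nu)}$.

\medskip
\noindent\textit{Step 2.} For each $p\in W_{t+1}\setminus W_t$, take the least $i<n_{j(\abs{p})+1}$ with $w_i\le2^{-\abs{p}}/C$, and mark all nodes of $L_i$.

\medskip
We check that such an $i$ exists. Put $R_n=\sum_{i\ge n}2^{-d(i)}w_i$. At the end of Step~1, inequality \eqref{heavy} fails for every $\nu\in L_n$. Summing over $L_n$ gives $R_n\le Cw_n$. Therefore
\[
  R_{n+1}=R_n-2^{-d(n)}w_n\le\bigl(1-2^{-d(n)}/C\bigr)R_n.
\]
Since $R_0\le\Lambda$ and $1-x\le2^{-x}$ for $x\ge0$, we obtain $R_n\le\Lambda2^{-D(n)/C}$. Let $j=j(\abs{p})$. By \eqref{gap},
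\[
  \min_{n_j\le i<n_{j+1}}w_i\le R_{n_j}\le\Lambda2^{-2j/C}\le2^{-\abs{p}}/C,
\]
as required.

Next we bound the sum of $2^{-\ell(\nu)}$ over $M_b$. When Step~1 marks a node, all nodes counted on the left of \eqref{heavy} cease to be live forever. So each node of $A$ is counted at most once, and Step~1 contributes at most $\Lambda/C$ over all stages. Step~2 contributes at most $\sum_{p\in\Dom W}2^{-\abs{p}}/C\le1/C$. Thus
\[
  \sum_{\nu\in M_b}2^{-\ell(\nu)}\le(\Lambda+1)4^{-b}.
\]

The construction is effective uniformly in $b$. By Lemma~\ref{marking} we can fix $b$ such that no node of $\pi$ is ever marked. Choose $a$ with $a(k+1)\ge2j(k)+2$ for all $k$. Suppose that $D(n)\ge a(k+1)$ and $\pi_n\in A_t$. Then $n\ge n_{j(k)+1}$, and $\pi_0,\dots,\pi_n$ are live throughout every stage $t'\ge t$. If some $p$ with $\abs{p}\le k$ belonged to $W_{t'+1}\setminus W_{t'}$ for such a $t'$, Step~2 would mark one of these nodes. Hence $\rest{\Dom W}{k}\subset W_t$.
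\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
In the standard tree of $l$, define $A$ by \eqref{treeA} with $u=l+d$, and define $A_t$ in the same way with $H_t$ in place of $H$. Lemma~\ref{decay} applies to the path of prefixes of $\alpha$ and gives a constant $a$. On input $p$, compute the least $m$ with $D(m)\ge a(\abs{p}+1)$. Obtain $\rest{\alpha}{m}$ by queries of length $m$, and search for $t$ with $\rest{\alpha}{m}\in A_t$. Accept if and only if $p\in W_t$.
\end{proof}

\section{Optimality of the Query Size}\label{sec-exact}

We say that $l$ \textit{has unit steps} if $l(n+1)-l(n)\in\{0,1\}$ for all $n$. Subtracting a constant from $l$ does not change $\B(l,l+d)$, so in the proofs of this section we assume $l(0)=0$. The following is our second main result.

\begin{theorem}[query size of a band]\label{exact}
Let $l$ and $d$ be total recursive. Suppose that $l$ has unit steps and that $\B(l,l+d)$ is nonempty. For every order function $f$, the conditions below are equivalent.
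\begin{enumerate}
\item For every $\alpha\in\B(l,l+d)$, the set $\Dom W$ is reducible to $\Pf(\alpha)$ in query size $f(n)+O(1)$.
\item $\lim_{n\to\infty}D(f(n))/n=\infty$.
\end{enumerate}
\end{theorem}

For $l(n)=\lfloor Tn\rfloor$ with computable $T\in(0,1)$ and $d=0$, Theorem~\ref{upper} gives each member of the band a linear query size. Theorem~\ref{exact} shows that no single linear function serves all members. In particular, the coefficient $1/T$ in Theorem~\ref{tadaki}~(ii) is not a consequence of Theorem~\ref{tadaki}~(i).

The case of a convergent series is settled by the usual dilution of a random real.

\begin{proposition}\label{dilution}
Let $l$ and $d$ be total recursive. If $l$ has unit steps and $\sum_n2^{-d(n)}<\infty$, then some member of $\B(l,l+d)$ does not compute $\Dom W$.
\end{proposition}

\begin{proof}
Take a random real $X$ which does not compute $\Dom W$. Form $\alpha$ by writing the bits of $X$, in order, at the positions $n$ with $l(n+1)>l(n)$, and zeros elsewhere. Then $X$ computes $\alpha$. Since $\rest{\alpha}{n}$ computes $\rest{X}{l(n)}$, we have $H(\rest{\alpha}{n})\ge l(n)-O(1)$. Also $H(\rest{\alpha}{n})\le l(n)+H(n)+O(1)\le l(n)+d(n)+O(1)$.
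\end{proof}

\subsection{The Proof of Theorem~\ref{exact}}

If (ii) holds, then $D$ is unbounded, and for each $a$ we have $D(f(n))\ge a(n+1)$ for all large $n$. So (i) follows from Theorem~\ref{upper}.

For the converse we build a tree of members of the band which thins out at a prescribed slow rate. A typical path then carries little information about $\Dom W$. The closure rule for bad strings below is borrowed from bushy tree arguments (see \cite{KM17}).

\begin{proof}[Proof of (i) $\Rightarrow$ (ii)]
Assume (i). By Proposition~\ref{dilution}, $D$ is unbounded. Suppose, toward a contradiction, that there is an integer $L\ge1$ with $D(f(n))\le Ln$ for infinitely many $n$.

\medskip
\noindent\textit{Levels.}
Let $C\ge1$ be as in Theorem~\ref{existence}~(iii) for $u=l+d$. Put $r(n)=n-l(n)$, which also has unit steps. If $l$ or $r$ is constant on a finite interval $I$, then
\begin{equation}\label{flat}
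  \sum_{i\in I}2^{-d(i)}\le C.
\end{equation}
This follows from Theorem~\ref{existence}~(iii) at $n=\min I$ in the first case and at $n=\max I$ in the second. In particular $r$ is unbounded. Let $m_j$ be the least $n$ with $r(n)=2j$, and put $l_j=l(m_j)=m_j-2j$ and $D_j=D(m_j)$. By \eqref{flat},
\begin{equation}\label{increments}
  D_{j+1}-D_j\le2C,\qquad D_j-D_i\le C(l_j-l_i+1)\quad(i\le j).
\end{equation}
A string of length $m_j$ is said to have \textit{level} $j$ and \textit{weight} $2^{-l_j}$. Its \textit{children} are its extensions of level $j+1$. There are $4\cdot2^{l_{j+1}-l_j}$ of them.

Put $\delta=\min\{1/C,1/(2L)\}$ and $h_j=\max_{i\le j}(l_i-\lfloor\delta D_i\rfloor)$. Then $h_0=0$ and $0\le h_{j+1}-h_j\le l_{j+1}-l_j$. By \eqref{increments},
\begin{equation}\label{hj}
  l_j-\delta D_j\le h_j\le l_j-\delta D_j+2.
\end{equation}

\medskip
\noindent\textit{Bad strings.}
Let $P_t$ be the set of strings of some level $j\ge1$ which have a prefix $z$ with $\abs{z}>m_{j-1}$ and $H_t(z)<l(\abs{z})-4$. The extensions of level $j$ of one such $z$ have total weight
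\[
  2^{m_j-\abs{z}-l_j}=2^{2j-r(\abs{z})-l(\abs{z})}\le4\cdot2^{-l(\abs{z})}\le\tfrac14\,2^{-H(z)}.
\]
So $P_t$ has weight at most $1/4$. Let $Q_t$ be the least superset of $P_t$ which contains a string whenever it contains at least half of its children. The sets $Q_t$ are finite and form a computable increasing sequence. Half of the children of a string weigh twice as much as the string. Hence the weight $q$ of $Q_t$ satisfies $q\le1/4+q/2$, that is, $q\le1/2$. In particular the empty string, which has weight $1$, is never in $Q_t$.

Let $Q=\bigcup_tQ_t$. For $i\ge1$ let $\beta_i$ be the weight of the members of $Q$ of level $i$, and put $\beta_0=1$. Then $\sum_i\beta_i\le3/2$.

\medskip
\noindent\textit{The tree.}
Define a tree $G^t$, disjoint from $Q_t$, as follows. It contains the empty string. For each of its members of level $j$, it contains the lexicographically first $2^{h_{j+1}-h_j}$ children outside $Q_t$. There are enough such children, by the definition of $Q_t$. So $G^t$ has exactly $2^{h_j}$ members of level $j$. Each level is eventually constant in $t$. Let $G$ be the limit tree, which is disjoint from $Q$. Let $E_j$ be the set of strings of level $j$ which belong to some $G^t$. The sets $E_j$ are uniformly r.e.

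Consider a string which lies in both $G^t$ and $G^{t+1}$. In passing from $G^t$ to $G^{t+1}$ it gains as many children as it loses, and each lost child lies in $Q_{t+1}\setminus Q_t$. Every member of $G^{t+1}\setminus G^t$ extends or equals a child gained in this way. A gained child of level $i$ accounts for $2^{h_j-h_i}$ members of $G^{t+1}$ of level $j\ge i$. Therefore $\#E_j\le\sum_{i\le j}\beta_i2^{l_i}2^{h_j-h_i}$, where the term $i=0$ counts $G^0$. By \eqref{hj},
\begin{equation}\label{ej}
  e_j:=2^{-l_j}\,\#E_j\le4\sum_{i\le j}\beta_i2^{-\delta(D_j-D_i)}\le6.
\end{equation}

\medskip
\noindent\textit{Every path of $G$ is in the band.}
The lower bound holds because $G$ avoids every $P_t$. For the upper bound, let $E$ be the r.e.~set of strings $y$ such that $m_j\le\abs{y}<m_{j+1}$ and $\rest{y}{m_j}\in E_j$ for some $j$. For $m_j\le n<m_{j+1}$, the number of members of $E$ of length $n$ is $2^{n-m_j}\#E_j\le2e_j2^{l(n)}$. Hence, by \eqref{ej},
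\[
  \sum_{y\in E}2^{-l(\abs{y})-d(\abs{y})}
  \le8\sum_i\beta_i\sum_{j\ge i}(D_{j+1}-D_j)2^{-\delta(D_j-D_i)}.
\]
By \eqref{increments}, each inner sum is at most $2^{2\delta C}\int_0^\infty2^{-\delta v}\,dv$. So the whole sum is finite. Theorem~\ref{coding} gives $H(y)\le l(\abs{y})+d(\abs{y})+O(1)$ for $y\in E$, and $E$ contains all prefixes of paths of $G$.

\medskip
\noindent\textit{The contradiction.}
Consider the probability measure on the paths of $G$ which gives mass $2^{-h_j}$ to each member of level $j$. By (i) and countable additivity, there are an oracle machine $M$, a constant $c\in\N$, and a set of paths $\alpha$ of measure $\gamma>0$ for which $M$ reduces $\Dom W$ to $\Pf(\alpha)$ in query size $f(n)+c$. Let $j(n)$ be the least $j$ with $m_j\ge f(n)+c$. By \eqref{increments}, $D_{j(n)}\le D(f(n))+c+2C$.

Let $\chi_n$ be the characteristic string of $\Dom W$ on the inputs of length at most $n$. Let $\Psi(n,y)$ be the string of answers of $M$ on these inputs when the oracle is the set of prefixes of $y$. The function $\Psi$ is partial recursive, and $\Psi(n,y)=\chi_n$ for at least $\gamma2^{h_{j(n)}}$ strings $y\in E_{j(n)}$. The function
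\[
  w(x)=\sum_n(n+1)^{-2}\,2^{-l_{j(n)}}\,\#\{y\in E_{j(n)}\mid\Psi(n,y)=x\}
\]
is lower semicomputable, and it is summable by \eqref{ej}. Theorem~\ref{coding} and \eqref{hj} give
\[
  H(\chi_n)\le\delta D(f(n))+2\log(n+1)+O(1).
\]
For infinitely many $n$ the right side is at most $n/2+2\log(n+1)+O(1)$. But from $\chi_n$ one can compute a string which has no $W$-program of length at most $n$. Since $W$ is optimal, $H(\chi_n)\ge n-O(1)$. This is a contradiction.
\end{proof}

\section{Arbitrary Temperatures}\label{sec-anyT}

If $T$ is not computable, the reduction of Theorem~\ref{upper} is not available, because it waits for descriptions of length $Tn+O(1)$. Our third main result shows that it is enough to wait for a much longer description.

\begin{theorem}\label{anyT}
Let $T$ be any real with $0<T<1$, and let $\alpha$ satisfy $H(\rest{\alpha}{n})=Tn+O(1)$.
\begin{enumerate}
\item There is a rational $\varepsilon>0$ such that, for all sufficiently large $n$ and all $t$,
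\[
  H_t(\rest{\alpha}{n})\le(T+\varepsilon)n
  \quad\Longrightarrow\quad
  \rest{\Dom W}{\lfloor\varepsilon n\rfloor}\subset W_t.
\]
\item $\Dom W$ is reducible to $\Pf(\alpha)$ in query size $a(n+1)$ for some $a\in\N$.
\end{enumerate}
\end{theorem}

Part (i) is a strong form of logical depth in the sense of Bennett \cite{B88}. No program for $\rest{\alpha}{n}$ of length at most $(T+\varepsilon)n$ appears before all halting programs of length at most $\varepsilon n$ have appeared. The proof is in Subsection~\ref{proof-anyT}.

\begin{corollary}\label{degrees}
Let $0<T<1$. A Turing degree contains a real $\alpha$ with $H(\rest{\alpha}{n})=Tn+O(1)$ if and only if it computes both $T$ and $\Dom U$.
\end{corollary}

\begin{proof}
Such an $\alpha$ computes $\Dom U$ by Theorem~\ref{anyT}. Hence it computes $H(\rest{\alpha}{n})/n=T+O(1/n)$, and so it computes $T$.

Conversely, let a real $X$ compute $T$ and $\Dom U$. We insert $X$ into a block construction of the kind used in \cite{CHS11}. Fix $T'\in(T,1)$. By a lemma of \cite{RS05,CHS11} (see \cite[Lemma 5.3]{T11}), there is $c\ge1$ such that every string $x$ has an extension $xy$ with $\abs{y}=c$ and $H(xy)\ge H(x)+T'c$. Also $H(x0^k)\le H(x)+2\log k+O(1)$, and appending one bit changes $H$ by $O(1)$. So if $k$ is a large multiple of $c$, then for every string $x$ and every bit $v$,
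\[
  H(xv0^k)\le H(x)+T(k+1)\le H(xvy)\quad\text{for some }y\in\{0,1\}^k.
\]
Start with the empty string. Given $x$, let $v$ be the next bit of $X$. If $H(x)<T\abs{x}$, extend $x$ to $xvy$ with the first $y$ as above. Otherwise extend it to $xv0^k$. In each step $H(x)-T\abs{x}$ changes by a bounded amount. It does not decrease when it is negative, and it does not increase otherwise. So it stays bounded, and the limit $\alpha$ satisfies $H(\rest{\alpha}{n})=Tn+O(1)$.

The comparisons with $T$ are decidable outright if $T$ is rational, and from $T$ if it is irrational. Hence $X$ computes $\alpha$. The bits of $X$ occupy fixed positions of $\alpha$, so $\alpha$ computes $X$.
\end{proof}

\subsection{The Proof of Theorem~\ref{anyT}}\label{proof-anyT}

We apply Lemma~\ref{decay} to a tree which contains all temperatures at once. We then use a second marking argument, in which the ancestors of a node pay for its compression. That argument is a local form of the Ample Excess Lemma of Miller and Yu \cite{MY08}.

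\begin{proof}[Proof of Theorem~\ref{anyT}]
Put $e(n)=\lceil\log(n+1)\rceil$. Thus $e(n)=j+1$ for $2^j\le n<2^{j+1}$, and $n<2^{e(n)}\le2n$ for $n\ge1$. The nodes of our labeled tree are the pairs $(x,q)$ of strings with $\abs{q}=e(\abs{x})$, ordered by the prefix relation in both coordinates. We call $q$ the \textit{tag}, and put
\[
  s(x,q)=x,\qquad\ell(x,q)=\bigl\lfloor\abs{x}\cdot0.q\bigr\rfloor.
\]
The nodes $\pi_n=(\rest{\alpha}{n},\rest{T}{e(n)})$ form a path with $Tn-2<\ell(\pi_n)\le Tn$. Choose $c\in\N$ with $\abs{H(\rest{\alpha}{n})-\ell(\pi_n)}\le c$ for all $n$.

Let $A_t$ be the set of nodes $\nu$ such that $H_t(s(\nu'))\le\ell(\nu')+c$ for all $\nu'\preceq\nu$, and let $A=\bigcup_tA_t$. Then $\pi$ is an incompressible path in $A$. For a fixed $x$, each value of $\ell(x,q)$ is taken by at most two tags. Hence
\[
  \Lambda:=\sum_{\nu\in A}2^{-\ell(\nu)}\le2\sum_x\ \sum_{k\ge H(x)-c}2^{-k}\le2^{c+2}.
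\]
Lemma~\ref{decay} with $d=0$ gives an integer $a_0\ge1$ such that
\begin{equation}\label{late}
  m\ge a_0(k+1)\ \ \&\ \ \pi_m\in A_t\quad\Longrightarrow\quad\rest{\Dom W}{k}\subset W_t.
\end{equation}

\medskip
\noindent\textit{The second marking.}
Let $\rho\in A$ be such that $m=\abs{\rho}$ is a power of two. Let $t(\rho)$ be the first stage with $\rho\in A_{t(\rho)}$, and put
\[
  \mu_\rho(y)=\sum_{z\succeq y}2^{-H_{t(\rho)}(z)}.
\]
This is a rational number computable from $\rho$ and $y$. The sum of $\mu_\rho$ over a prefix-free set of extensions of $y$ is at most $\mu_\rho(y)$. Let $A(\rho)$ be the set of $\nu\in A$ with $\nu\succeq\rho$, $\abs{\nu}<4m$, and $\mu_\rho(s(\nu))>0$. With each of its members, it contains all nodes between $\rho$ and that member. For $\nu\in A(\rho)$ put
\[
  g_\rho(\nu)=\frac{2^{-\ell(\nu)}}{\mu_\rho(s(\nu))},\qquad
  F_\rho(\nu)=\sum_{\rho\preceq\nu'\preceq\nu}g_\rho(\nu').
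\]
Let $M_b(\rho)$ consist of the $\preceq$-minimal nodes among those $\nu\in A(\rho)$ with $F_\rho(\nu)>4^bg_\rho(\nu)$. Put $M_b=\bigcup_\rho M_b(\rho)$. These sets are uniformly r.e., since minimality depends only on the finitely many ancestors of a node.

If $\rho$ has tag $q$, then every node of $A(\rho)$ has tag $q$, $q0$, or $q1$. So the antichain $M_b(\rho)$ splits into two parts, in each of which the strings $s(\nu)$ are pairwise incomparable. Therefore
\begin{align*}
  \sum_{\nu\in M_b(\rho)}2^{-\ell(\nu)}
  &\le4^{-b}\sum_{\nu\in M_b(\rho)}F_\rho(\nu)\mu_\rho(s(\nu))\\
  &=4^{-b}\sum_{\nu'\in A(\rho)}g_\rho(\nu')\sum_{\nu\in M_b(\rho),\ \nu\succeq\nu'}\mu_\rho(s(\nu))
  \ \le\ 2\cdot4^{-b}\sum_{\nu'\in A(\rho)}2^{-\ell(\nu')}.
\end{align*}
Each node lies in $A(\rho)$ for at most two nodes $\rho$. Hence $\sum_{\nu\in M_b}2^{-\ell(\nu)}\le4\Lambda\cdot4^{-b}$. By Lemma~\ref{marking} we can fix $b$ such that $\pi$ avoids $M_b$. Put $C=4^b$.

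\medskip
\noindent\textit{Part (i).}
Given $n\ge2$, let $m$ be the power of two with $2m\le n<4m$, and let $\rho=\pi_m$. We claim that
\begin{equation}\label{deep}
  H_{t(\rho)}(\rest{\alpha}{n})\ge Tn+\frac{n}{2C}-2\log n-O(1).
\end{equation}
If $\mu_\rho(\rest{\alpha}{n})=0$, the left side is infinite. Otherwise $\pi_m,\dots,\pi_n$ lie in $A(\rho)$. None of them is in $M_b(\rho)$, so $F_\rho(\pi_i)\le Cg_\rho(\pi_i)$ for $m\le i\le n$. For $m<i\le n$ it follows that
\[
  F_\rho(\pi_i)=F_\rho(\pi_{i-1})+g_\rho(\pi_i)\ge(1+1/C)F_\rho(\pi_{i-1})\ge2^{1/C}F_\rho(\pi_{i-1}).
\]
Since $n-m\ge n/2$, we get $g_\rho(\pi_n)\ge C^{-1}2^{n/(2C)}g_\rho(\rho)$.

To bound $g_\rho(\rho)$, apply Theorem~\ref{coding} to $w(y)=(\abs{y}+1)^{-2}\sum_{z\succeq y}2^{-H(z)}$. It gives $\mu_\rho(\rest{\alpha}{m})=O(m^22^{-H(\rest{\alpha}{m})})$, and hence $\log g_\rho(\rho)\ge-2\log m-O(1)$. Now \eqref{deep} follows from
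\[
  H_{t(\rho)}(\rest{\alpha}{n})\ge-\log\mu_\rho(\rest{\alpha}{n})=\ell(\pi_n)+\log g_\rho(\pi_n).
\]

Put $\varepsilon=\min\{1/(4C),1/(8a_0)\}$. Suppose that $n$ is large and $H_t(\rest{\alpha}{n})\le(T+\varepsilon)n$. By \eqref{deep} we have $t>t(\rho)$, so $\pi_m\in A_t$. Moreover $m>n/4\ge a_0(\varepsilon n+1)$. Thus \eqref{late} gives (i).

\medskip
\noindent\textit{Part (ii).}
Fix a rational $T'$ with $T<T'<T+\varepsilon$. Fix $n_0$ such that, for all $n\ge n_0$, the implication in (i) holds and $H(\rest{\alpha}{n})\le T'n$. On input $p$, let $n=\max\{n_0,\lceil\abs{p}/\varepsilon\rceil\}$. Obtain $\rest{\alpha}{n}$ from the oracle and search for $t$ with $H_t(\rest{\alpha}{n})\le T'n$. By (i), $p\in\Dom W$ if and only if $p\in W_t$.
\end{proof}

\section{Concluding Remarks}\label{conclusion}

In \cite{T11} the two sides of the phase transition are explained by two separate lemmas, one valid at $T=1$ and the other at $T<1$. The criterion \eqref{criterion} covers both. Take $l(n)=u(n)=\lfloor Tn\rfloor$ for a computable $T\in[0,1]$ and multiply by $2^{l(n)}$. Up to bounded factors, the two sums become
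\[
  \sum_{k=0}^{n}2^{-(1-T)k}\qquad\text{and}\qquad\sum_{k=1}^\infty2^{-Tk}.
\]
The first is bounded exactly when $T<1$, and the second is finite exactly when $T>0$. Between these two critical values there are reals of complexity $Tn+O(1)$, and every one of them solves the halting problem in linear query size, as $Z(T)$ does.

One case is not settled here. Suppose that $T$ is not computable and that $d$ is an order function with $\sum_n2^{-d(n)}=\infty$. By Theorem~\ref{qualitative}, a real whose complexity lies between $Tn$ and $Tn+d(n)$ solves the halting problem with the help of an oracle for $T$. We have removed this oracle only for bands of bounded width.

\end{document}
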